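# A Short Convergence Proof and a Corrected Error Bound for the Greedy Block Extended Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract** A short convergence proof is given for the greedy block extended Kaczmarz method of Ke, Li and Yin, for matrices without zero rows or columns. It uses one lemma about a single greedy projection, followed by the triangle and Cauchy–Schwarz inequalities. The error bound in the original main theorem is false as printed, as a 4 × 3 example shows. For rank at least two and all admissible parameters, that bound is proved with its convergence factor unchanged and one constant in its prefactor corrected. The same argument gives, for every rank, a convergence factor independent of the relaxation parameters.

**Keywords** Least squares · Extended Kaczmarz method · Greedy block · Convergence · Counterexample

**Mathematics Subject Classification** 65F10 · 65F20

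## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have no zero row or column, and let $b\in\mathbb R^m$. The problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|^2 \tag{1.1}$$

has the minimum-norm solution $x_{LS}=A^\dagger b$. All vector norms are Euclidean.

Extended Kaczmarz methods approach $x_{LS}$ by alternating a column step for $A^Tz=0$ with a row step for $Ax=b-z$. Zouzias and Freris [16] analyzed a randomized version, and Petra and Popa [11] analyzed deterministic ones. Block versions appear in [3, 8, 13, 15], and a greedy tensor version using block pseudoinverses appears in [6].

For consistent systems, greedy selection was studied in [1, 9, 10] and averaged block projections in [2, 7, 14]. Ke, Li and Yin [5] combined these techniques in the greedy block extended Kaczmarz (GBEK) method, which has relaxation parameters $\rho_x,\rho_z\in(0,1]$.

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$, and put $F=\|A\|_F^2$. Let $\phi_{\min}$ and $\tilde\phi_{\min}$ be the smallest squared row norm and the smallest squared column norm. For $c_1\in[0,1)$ and $c_2=c_1/(1-c_1)$, the main result [5, Theorem 2] asserts that $x^{(k)}\to x_{LS}$ from $x^{(0)}=0$, and that

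$$\|x^{(k+1)}-x_{LS}\|^2\le\alpha^{k+1}\bigl(1+(k+1)\beta\sigma_1^2\bigr)\|x_{LS}\|^2, \tag{1.2}$$

where $\alpha=\max\{\alpha_x,\alpha_z\}$ and

$$\alpha_x=1-\frac{\rho_xc_1^2\sigma_r^2}{F-\phi_{\min}},\qquad \alpha_z=1-\frac{\rho_z\sigma_r^2}{F-\tilde\phi_{\min}},\qquad \beta=\frac{\rho_xc_1c_2}{F-\phi_{\min}}+\frac{c_2+1}{\phi_{\min}}.$$

**Inequality (1.2) is false as stated, so it cannot be proved without a change.** For every choice of $\rho_x,\rho_z,c_1$, it fails at $k=0$ for some $4\times3$ matrix of full column rank. This paper proves the convergence assertion in full. For $r\ge2$ and all admissible parameters, it also proves (1.2) with the same $\alpha$ and with $\beta$ replaced by

$$\hat\beta=\frac{3}{(1-c_1^2)\,\alpha\,\sigma_r^2}. \tag{1.3}$$

The counterexample shows that the order $1/\sigma_r^2$ is unavoidable. For $r=1$, the method reaches $x_{LS}$ in one step.

The proof in [5] treats the two sequences separately. It expands the squared error about $x_{LS}$, and then controls the resulting terms through singular values of blocks and two uses of a Young-type inequality. Here the error is measured from the solution of the *current* system $Ax=b-z^{(k+1)}$. The row and column steps then become the same map, one lemma covers both, and those estimates are not needed. I know of no other proof for this method and no earlier correction of (1.2).

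Several ingredients are familiar. The corrected consistent system underlies [11, 15, 16], and the auxiliary sequence used below is related to the coordinate descent interpretation in [4]. Adding a contraction to the drift of a moving target is a standard tracking argument. The factor $1-\sigma_r^2/F$ is that of [12], and comparing a greedy choice with a weighted average is common; see [1, 10]. The denominator $F-\phi_{\min}$ goes back to [1], where one residual entry vanishes after each step. This need not happen after an averaged block step, and the potential in Lemma 1(b) is introduced to replace that argument.

Section 2 recalls the method and contains the proofs. Section 3 gives the counterexamples, and Sect. 4 concludes.

## 2 The Greedy Block Extended Kaczmarz Method

Write $A^{(i)}$ for the $i$th row and $A_{(j)}$ for the $j$th column of $A$. The method of [5] is as follows. An update is skipped if its residual, $g$ or $f$, is zero.

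**Algorithm 1** (GBEK). Start from $x^{(0)}=0$ and $z^{(0)}=b$. For $k=0,1,\dots$:

1. Put $g=A^Tz^{(k)}$. Let $\mathcal J_k$ contain the $j$ for which $g_j^2/\|A_{(j)}\|^2$ is at least $\rho_z$ times its maximum. Let $\tilde\eta_k$ equal $-g$ on $\mathcal J_k$ and zero elsewhere.
2. Set $z^{(k+1)}=z^{(k)}-\dfrac{\tilde\eta_k^Tg}{\|A\tilde\eta_k\|^2}A\tilde\eta_k$.
3. Put $f=b-z^{(k+1)}-Ax^{(k)}$. Let $\mathcal I_k$ contain the $i$ for which $f_i^2/\|A^{(i)}\|^2$ is at least $\rho_x$ times its maximum. Let $\eta_k$ equal $f$ on $\mathcal I_k$ and zero elsewhere.
4. Set $x^{(k+1)}=x^{(k)}+\dfrac{\eta_k^Tf}{\|A^T\eta_k\|^2}A^T\eta_k$.

To treat both updates at once, let $(B,\rho)$ be $(A,\rho_x)$ or $(A^T,\rho_z)$. Denote the rows of $B$ by $v_i^T$, and put

$$\phi=\min_i\|v_i\|^2,\qquad \delta_i(u)=\frac{|v_i^Tu|}{\|v_i\|},\qquad \delta(u)=\min_i\delta_i(u),\qquad \Delta(u)=\max_i\delta_i(u).$$

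For nonzero $u$ in the row space $R(B^T)$, define

$$\mathcal I=\{i:\delta_i(u)^2\ge\rho\Delta(u)^2\},\qquad S=\sum_{i\in\mathcal I}v_iv_i^T,\qquad T_B(u)=u-\frac{u^TSu}{\|Su\|^2}Su,$$

and set $T_B(0)=0$. Since $Bu\ne0$, we have $u^TSu>0$. Thus $T_B$ is well defined and maps $R(B^T)$ into itself. Finally, put

$$q=1-\sigma_r^2/F\in[0,1),\qquad \kappa=\sigma_1/\sigma_r.$$

Part (a) of the next lemma suffices for convergence, and for the corrected bound whenever $\rho_x\le1-1/m$. Part (b) covers the remaining values of $\rho_x$.

**Lemma 1** *Let $u\in R(B^T)$ and $u'=T_B(u)$.*

*(a) $\|u'\|^2\le q\|u\|^2$.*

*(b) Suppose that $r\ge2$, and let $p\in(0,1]$ satisfy $p\ge1-\rho\sigma_r^2/(F-\phi)$. Define*

$$\lambda=\frac{\rho\phi}{p(F-\phi)},\qquad N(w)=\bigl(\|w\|^2+\lambda\,\delta(w)^2\bigr)^{1/2}.$$

*Then $N(u')^2\le\min\{q\|u\|^2,\ pN(u)^2\}$, and $\sqrt p\,N$ is $\sqrt2$-Lipschitz.*

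**Proof** We may assume $u\neq0$. Put $h=u-u'$ and $\mu(w)=w^TSw/\operatorname{tr}S$. Thus $\mu(w)$ is the mean of $\delta_i(w)^2$ over $i\in\mathcal I$, with weights $\|v_i\|^2$. The vector $h$ is the orthogonal projection of $u$ onto $Su$, so $h^Tu'=0$ and $u^TSu'=0$. Hence

$$\mu(u)+\mu(u')=\mu(h)\le\|h\|^2=\|u\|^2-\|u'\|^2. \tag{2.1}$$

(a) The block $\mathcal I$ contains the largest of the numbers $\delta_i(u)^2$. Their weighted mean over $\mathcal I$ is therefore at least their weighted mean over all rows:

$$\mu(u)\ge\|Bu\|^2/F\ge\sigma_r^2\|u\|^2/F. \tag{2.2}$$

Together with (2.1), this proves (a).

(b) The function $\delta$ is 1-Lipschitz, and $p(1+\lambda)\le2$ because $F\ge2\phi$. This gives the Lipschitz assertion.

Separating a row that attains $\delta(u)$ gives

$$\sigma_r^2\|u\|^2\le\|Bu\|^2\le(F-\phi)\Delta(u)^2+\phi\,\delta(u)^2.$$

Since $\mu(u)\ge\rho\Delta(u)^2$, it follows that $\|u\|^2-\mu(u)\le pN(u)^2$. Also $\|u\|^2-\mu(u)\le q\|u\|^2$ by (2.2). As $\delta(u')^2\le\mu(u')$, it remains to prove

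$$\mu(u)+\lambda\mu(u')\le\|u\|^2-\|u'\|^2. \tag{2.3}$$

The choice of $p$ gives $\lambda(F-\phi-\sigma_r^2)\le\phi$. If $r\ge3$, then $\phi\le F/3$ and $\sigma_r^2\le F/3$. Hence $\lambda\le1$, and (2.3) follows from (2.1).

If $r=2$, the same inequality reads $\lambda(\sigma_1^2-\phi)\le\phi$. By (2.1) we may assume $\mu(u')>0$, which forces $u'\neq0$ and $|\mathcal I|\ge2$. Now $h,u'$ form an orthogonal basis of the plane $R(B^T)$, so $\mu(h)/\|h\|^2+\mu(u')/\|u'\|^2=1$. Thus (2.1) sharpens to

$$\mu(u)+\frac{\|u\|^2}{\|u'\|^2}\,\mu(u')=\|u\|^2-\|u'\|^2.$$

On this plane, the map $w\mapsto w-2Sw/\operatorname{tr}S$ has eigenvalues $\pm\nu$, where

$$0\le\nu=2\|S\|_2/\operatorname{tr}S-1\le\min\{1,\ \sigma_1^2/\phi-1\}.$$

Since $u'$ is the shortest vector of the form $u-\tau Su$, we get $\lambda\|u'\|^2\le\lambda\nu^2\|u\|^2\le\|u\|^2$. This proves (2.3). □

Let $z^*=b-Ax_{LS}$, and write $a_k=\|z^{(k)}-z^*\|^2$. Then $a_0=\|Ax_{LS}\|^2\le\sigma_1^2\|x_{LS}\|^2$. When $r\ge2$, we have $F-\sigma_r^2\ge\sigma_1^2\ge\phi$, so $\rho\sigma_r^2/(F-\phi)\in(0,1]$. The convention $0^0=1$ is used below.

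**Theorem 1** *For all $k\ge0$, $a_{k+1}\le q^{k+1}a_0$. If $r\ge2$, then also $a_{k+1}\le q\,\alpha_z^k\,a_0$.*

**Proof** Put $w_k=z^{(k)}-z^*$. Since $w_0\in R(A)$ and $A^Tz^*=0$, steps 1 and 2 say that $w_{k+1}=T_{A^T}(w_k)$. Lemma 1(a) gives the first bound. For $p\in(\alpha_z,1]$, Lemma 1(b) gives

$$a_{k+1}\le N(w_{k+1})^2\le p^kN(w_1)^2\le q\,p^ka_0.$$

Letting $p\downarrow\alpha_z$ gives the second. □

The main result now follows by tracking the solution of the corrected system.

**Theorem 2** *Let $A$ have no zero row or column, and let $\rho_x,\rho_z\in(0,1]$.*

*(a) The GBEK iterates converge to $x_{LS}$, and for all $k\ge0$,*

$$\|x^{(k+1)}-x_{LS}\|^2\le(2k+3)\bigl(1+k(1-q)\bigr)\,q^k\kappa^2\|x_{LS}\|^2.$$

*(b) If $r\ge2$, then for all $c_1\in[0,1)$ and $k\ge0$,*

$$\|x^{(k+1)}-x_{LS}\|^2\le\frac{2k+3}{1-c_1^2}\,\alpha^k\kappa^2\|x_{LS}\|^2.$$

*In particular, (1.2) holds for $r\ge2$ with $\hat\beta$ from (1.3) in place of $\beta$.*

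**Proof** Put $y^{(j)}=A^\dagger(b-z^{(j)})$, so that $y^{(0)}=x^{(0)}=0$. Since $b-z^{(j)}\in R(A)$, we have $Ay^{(j)}=b-z^{(j)}$. All $x^{(j)}$ and $y^{(j)}$ lie in $R(A^T)$, and steps 3 and 4 say that

$$x^{(j+1)}-y^{(j+1)}=T_A\bigl(x^{(j)}-y^{(j+1)}\bigr). \tag{2.4}$$

We have $\|A^\dagger\|_2=1/\sigma_r$, and each column step is an orthogonal projection of $z^{(j)}-z^*$. Therefore

$$\sigma_r\|y^{(j)}-x_{LS}\|\le\sqrt{a_j},\qquad \sigma_r\|y^{(j+1)}-y^{(j)}\|\le\sqrt{a_j-a_{j+1}}. \tag{2.5}$$

For (a), take $N=\|\cdot\|$ and $p=q$. For (b), put $\gamma=\rho_x\sigma_r^2/(F-\phi_{\min})$ and take $N$ from Lemma 1(b), with $B=A$ and $p=1-\gamma$. (If $\gamma=1$, derive (2.6) below for $p>0$ and let $p\downarrow0$.) In both cases, (2.4) and Lemma 1 give

$$N(x^{(j+1)}-y^{(j+1)})\le\sqrt p\,N(x^{(j)}-y^{(j)})+\sqrt2\,\|y^{(j+1)}-y^{(j)}\|.$$

Iterating from $N(0)=0$, and using $\|\cdot\|\le N$ and (2.5), we obtain

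$$\sigma_r\|x^{(k+1)}-x_{LS}\|\le\sum_{j=0}^k\sqrt{2p^{k-j}(a_j-a_{j+1})}+\sqrt{a_{k+1}}.$$

The Cauchy–Schwarz inequality, followed by collecting the terms in each $a_j$, yields

$$\sigma_r^2\|x^{(k+1)}-x_{LS}\|^2\le(2k+3)\Bigl(p^ka_0+(1-p)\sum_{j=1}^kp^{k-j}a_j\Bigr). \tag{2.6}$$

Substituting $p=q$ and $a_j\le q^ja_0$ proves (a), since $a_0\le\sigma_1^2\|x_{LS}\|^2$.

For (b), Theorem 1 gives $a_j\le\alpha^{j-1}a_0$ for $j\geq1$. Moreover $1\ge\alpha\ge1-c_1^2(1-p)>p$, so

$$\theta:=\frac{1-p}{\alpha-p}\in\Bigl[1,\frac1{1-c_1^2}\Bigr].$$

Summing the geometric series bounds the last factor in (2.6) by

$$\bigl(p^k+\theta(\alpha^k-p^k)\bigr)a_0\le\theta\alpha^ka_0,$$

which proves (b). The final assertion follows from $2k+3\le3(k+1)$. □

**Remark 1** If $\rho_x\le1-\phi_{\min}/F$, then $\alpha\ge1-c_1^2(1-q)$. The proof of (b) then works with $N=\|\cdot\|$ and $p=q$, so Lemma 1(b) is not needed. This covers every $\rho_x\le1-1/m$, including the value $1/2$ adopted in the experiments of [5]. If $r=1$, then $q=0$, and Theorem 1, (2.4) and (2.5) give $x^{(1)}=y^{(1)}=x_{LS}$.

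**Remark 2** For $r\ge2$, the printed inequality (1.2) holds unchanged whenever $\alpha\sigma_r^2\ge3\phi_{\min}$, because then $\hat\beta\le\beta$. For $r\ge3$ we have $\alpha\ge1/2$, so $\sigma_r^2\ge6\phi_{\min}$ suffices.

## 3 Numerical Examples

The following examples are computed exactly. They show why the statements of [5] must be changed.

**Example 1** (The constant $\beta$). Fix $\rho_x,\rho_z\in(0,1]$ and $c_1\in[0,1)$. Choose $t\ge1$ so that $s=t^2+(t+1)^2$ satisfies $9/(4s+1)<\min\{\rho_x,\rho_z\}$. For $0<\varepsilon\le1/2$, let

$$A=\begin{pmatrix}1&-1&\varepsilon\\1&-1&-\varepsilon\\t+1&-t&\varepsilon\\-t&t+1&\varepsilon\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\1\\1\end{pmatrix}.$$

In the orthonormal basis $(1,-1,0)^T/\sqrt2$, $(1,1,0)^T/\sqrt2$, $(0,0,1)^T$, the matrix $A^TA$ becomes

$$(2s+3)\oplus\begin{pmatrix}1&\sqrt2\,\varepsilon\\\sqrt2\,\varepsilon&4\varepsilon^2\end{pmatrix}.$$

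The $2\times2$ block has determinant $2\varepsilon^2$ and trace at most 2. Hence $r=3$, $\sigma_1^2=2s+3$ and $\sigma_3^2\ge\varepsilon^2$. Since $b$ is the sum of the first two columns, $x_{LS}=(1,1,0)^T$.

The three ratios in step 1 are $1/(s+2)$, $1/(s+2)$ and $1$. Therefore $\mathcal J_0=\{3\}$ and

$$f=b-z^{(1)}=\tfrac12(1,-1,1,1)^T.$$

The first two squared row norms equal $2+\varepsilon^2$, and the last two equal $s+\varepsilon^2$. Their quotient is at most $9/(4s+1)<\rho_x$, so $\mathcal I_0=\{1,2\}$. Thus $\eta_0=\frac12(1,-1,0,0)^T$ and $A^T\eta_0=(0,0,\varepsilon)^T$, giving

$$x^{(1)}=\Bigl(0,0,\frac1{2\varepsilon}\Bigr)^T,\qquad \|x^{(1)}-x_{LS}\|^2=2+\frac1{4\varepsilon^2}.$$

On the other hand, $\phi_{\min}\ge2$ and $F-\phi_{\min}\ge12$, so $\beta\le c_2+1$. At $k=0$, the right side of (1.2) is therefore at most

$$2\bigl(1+(c_2+1)(2s+3)\bigr),$$

which does not depend on $\varepsilon$. Hence (1.2) fails for small $\varepsilon$. For $\rho_x=\rho_z=c_1=1/2$, $t=1$ and $\varepsilon=1/100$, its left side is $2502$ and its right side is at most $54$. Adding a nonzero vector of $R(A)^\perp$ to $b$ gives an inconsistent example with the same $x^{(k)}$ and $x_{LS}$.

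For $\rho_x=\rho_z=1/2$ and $t=1$, any replacement $\beta'$ that makes (1.2) valid on this family must satisfy

$$\beta'\ge\frac1{104\,\varepsilon^2}\ge\frac1{104\,\sigma_r^2}.$$

So the order of $\hat\beta$ in $\sigma_r$ cannot be improved in general.

The faulty step is in the display after equation (2.5) of [5]. There the denominator $\|A^T\eta_k\|^2$ is replaced by an upper bound, which is valid only when the numerator is nonnegative. In this example that numerator equals $-1/4$.

**Example 2** (The exponent in Theorem 1 and the rank condition). Theorem 1 of [5] asserts that $a_{k+1}\le\alpha_z^{k+1}a_0$. Let $A$ be the $2\times2$ identity, $b=(2,1)^T$ and $\rho_z=1$. Then $\alpha_z=0$ but $a_1=1$. The first step must therefore be treated separately, as in Theorem 1 above.

Next let $A$ be the $2\times2$ matrix of ones, with $b=(1,1)^T$, $\rho_x=\rho_z=1$ and $c_1=0.9$. Then $\alpha=-0.62$, and the right side of (1.2) is negative at $k=0$ for every nonnegative $\beta$. Rank one must therefore be excluded from the corrected form of (1.2).

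## 4 Conclusions

For matrices without zero rows or columns, convergence of the GBEK method follows from one projection inequality applied to both of its steps. The squared error is at most a polynomial in $k$ times $(1-\sigma_r^2/\|A\|_F^2)^k$, whatever the relaxation parameters. The error bound printed in [5] is false in general. For rank at least two it holds, with its original convergence factor, once $\beta$ is replaced by $\hat\beta$.
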